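# Doubly Robust Difference-in-Differences Estimators When Outcome Levels Fail to Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With stationary repeated cross-sections, the doubly robust difference-in-differences (DID) estimands of Sant'Anna and Zhao (2020) remain valid if only the comparison group's trend is correctly modelled. Its outcome levels may be misspecified. This article shows that their improved estimators need not inherit this property, even with strict overlap and a binary outcome. We study designs with one nonnegative, regularly heavy-tailed covariate whose mean is larger among the treated after the remaining, bounded covariates are balanced. If the levels differ from linear by a bounded function, the estimation error converges to an explicit law on at most three points, while the standard error vanishes. For a lognormal covariate and equal sample sizes, the estimators miss by a fixed amount with limiting probability $2/(1+e^2)\approx0.24$, unless a certain regression slope is zero. For Weibull tails of index $b<1$ and an omitted power $q>1$, we find a sharp threshold at $q=1+b$ between consistency and divergence. Finally, we propose an estimator that is doubly robust for consistency and inference under overlap, a rank condition and fourth moments, for any fixed number of unbounded covariates.

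## 1 Introduction

The appeal of difference-in-differences (DID) is that outcome levels need not be understood. In a panel, they cancel unit by unit. In stationary repeated cross-sections, they cancel on average. Sant'Anna and Zhao (2020), henceforth SZ, make this precise for doubly robust (DR) estimation of the average treatment effect on the treated (ATT). Their estimands are valid if either the propensity score or the comparison group's *trend* is correctly specified. The two regressions whose difference is the trend may both be wrong.

In this paper, we ask whether the levels also cancel in SZ's improved *estimators* when a covariate is unbounded, as earnings or firm size usually are. SZ's theorems do not settle this, because their Assumption A.1(vi) bounds the working propensity score away from one at every parameter value. Their simulations do not settle it either, because the designs with a linear trend also have linear levels.

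First, we show that the levels need not cancel, and we derive the exact limit law. The setting has one nonnegative covariate with a regular heavy tail, any number of bounded covariates, a linear trend, and levels that are linear up to a bounded function. If the treated have an excess of the heavy-tailed covariate, the error converges to a law on $\{-\Xi,0,\Xi\}$ for an explicit constant $\Xi$. The probabilities depend only on the tail and on the share of post-treatment observations. With a lognormal tail and $\Xi\ne0$, the error stays away from zero with limiting probability at least $2/(1+e^2)$, whatever the lognormal parameters. The panel estimator remains consistent. Hence, the gap between the two data structures, which in SZ is a matter of variance, can be a matter of consistency.

Second, we treat Weibull tails of index $b\in(0,1)$, for which bounded departures from linearity do not affect consistency. If the levels contain an omitted power $q>1$, the estimators are consistent for $q<1+b$ and diverge for $q>1+b$. In particular, an omitted square makes them diverge, although it is the same in both periods. This result also assumes that the bounded covariates have a limiting distribution in the tail.

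Third, we propose a guarded estimator that is DR for consistency and inference under SZ's identifying assumptions, a rank condition and fourth moments. It needs no tail condition and no known overlap bound. When the logit model is correct, it equals SZ's estimator with probability approaching one (w.p.a.1).

**Related literature:** SZ's estimators build on inverse probability tilting (Graham, Pinto and Egel, 2012) and bias-reduced DR estimation (Vermeulen and Vansteelandt, 2015). With panel data they reduce to a weighting estimator (Słoczyński, Uysal and Wooldridge, 2023), namely entropy balancing (Hainmueller, 2012). Zhao and Percival (2017) show that entropy balancing is consistent under a linear outcome model, overlap and low-order moments. Our results show that this guarantee does not extend to repeated cross-sections. Sant'Anna and Xu (2023) study the bias of SZ's estimands when stationarity fails. Here, stationarity holds.

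Kang and Schafer (2007) and Robins, Sued, Lei-Gomez and Rotnitzky (2007) discuss the damage done by extreme fitted weights. That an entropy projection can fail to satisfy its constraints goes back at least to Csiszár (1984). Schennach (2007) shows that misspecified empirical likelihood can lose its root-$n$ rate, and Ghosh and Chaudhuri (2019) show that its weights degenerate on an extreme observation. Our weights behave similarly, and our Poisson limits are of the kind known from sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). To our knowledge, the resulting competition between the two periods, its limit laws, and the guarded estimator are new.

**Organization of the paper:** Section 2 describes the framework. Section 3 gives the limit laws, Section 4 the guarded estimator, and Section 5 an example. Section 6 concludes. Proofs are in the appendices.

## 2 Difference-in-differences

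### 2.1 Background

We observe an outcome $Y$, a group indicator $D$, a period indicator $T$, and covariates $X$ whose first element is one. Let $I_t=1\{T=t\}$, $\lambda_t=\mathbb P(T=t)$, $m_{d,t}(x)=\mathbb E[Y\mid D=d,T=t,X=x]$, and $m_{d,\Delta}=m_{d,1}-m_{d,0}$. Let $o(X)=\mathbb P(D=1\mid X)/\mathbb P(D=0\mid X)$ be the true odds. Sample means are denoted by $\mathbb E_n$.

**Assumption 1.** The $n$ observations are iid, $T$ is independent of $(D,X)$, and $\lambda_0,\lambda_1>0$.

**Assumption 2.** Conditional parallel trends hold, so that the ATT is $\tau=\mathbb E[m_{1,\Delta}(X)-m_{0,\Delta}(X)\mid D=1]$.

**Assumption 3.** $\mathbb E[D]>0$, and $o(X)\le B$ a.s. for some finite, unknown $B$.

**Assumption 4.** $\mathbb E[|X|^4+Y^4]<\infty$, and $\mathbb E[DXX']$ is nonsingular.

Assumptions 1–3 are SZ's identifying conditions, with $T$ random. We say that *the logit model is correct* if $\log o(x)$ is linear in $x$. We say that *the trend model is correct* if $m_{0,\Delta}(x)$ is linear in $x$.

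### 2.2 The improved estimators

The tilting estimator $\hat\gamma$ minimizes
$$L_n(\gamma)=\mathbb E_n[(1-D)e^{X'\gamma}-DX'\gamma]$$
over the pooled sample. The weights $\omega=(1-D)e^{X'\hat\gamma}$ satisfy
$$\mathbb E_n[\omega X]=\mathbb E_n[DX].\tag{2.1}$$
Let $\hat\beta_{0,t}$ be the least squares coefficient of $Y$ on $X$ with weights $\omega I_t$, and $\hat\beta_{1,t}$ the one with weights $DI_t$. Let $\bar X$ be the mean of $X$ among all treated units, and $\bar X_t$ its mean among those in period $t$. Each regression has an intercept, so its weighted residuals sum to zero. The improved estimators in Section 3.2 of SZ therefore simplify to
$$\hat\tau_1=\sum_{t=0}^1(2t-1)\bar X_t'(\hat\beta_{1,t}-\hat\beta_{0,t}),\qquad \hat\tau_2=\sum_{t=0}^1(2t-1)\bar X'(\hat\beta_{1,t}-\hat\beta_{0,t}).$$
SZ recommend $\hat\tau_2$, which is locally efficient. Its plug-in standard error is $\widehat{se}=(\mathbb E_n[\hat\eta^2]/n)^{1/2}$, where
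$$\hat\eta=\sum_{t=0}^1(2t-1)\left\{\frac{D(X-\bar X)'(\hat\beta_{1,t}-\hat\beta_{0,t})}{\mathbb E_n[D]}+\frac{DI_t(Y-X'\hat\beta_{1,t})}{\mathbb E_n[DI_t]}-\frac{\omega I_t(Y-X'\hat\beta_{0,t})}{\mathbb E_n[\omega I_t]}\right\}.\tag{2.2}$$

The population criterion $L=\mathbb E[L_n]$ may be infinite for some $\gamma$, but it has a unique minimizer $\gamma^\circ$ (Lemma A.1). Put $\omega^\circ=(1-D)e^{X'\gamma^\circ}$. We call the design *regular* if
$$\mathbb E[(\omega^\circ)^4]<\infty\quad\text{and}\quad\mathbb E[\omega^\circ X]=\mathbb E[DX].$$
The next result restates SZ's Theorem 3(a) under conditions suited to unbounded covariates. Let $\eta$ be the population analogue of (2.2), with $\omega^\circ$ in place of $\omega$.

**Proposition 1.** *Let Assumptions 1–4 hold.*

*(a) If the logit model is correct, the design is regular.*

*(b) If the design is regular and either model is correct, then $\hat\tau_2-\tau=\mathbb E_n[\eta]+o_p(n^{-1/2})$ and $\mathbb E_n[(\hat\eta-\eta)^2]\to_p0$.*

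Thus, the propensity score half of double robustness needs no further condition. We now turn to the other half.

## 3 Limit laws with a heavy-tailed covariate

**Assumption 5.** $X=(V',Z)'$, where $V$ is bounded and contains the constant, and $Z\ge0$ is an unbounded scalar. For large $z$, the function $H(z)=-\log\mathbb P(D=0,Z>z)$ is continuously differentiable with $H'>0$. Moreover, $zH'(z)/H(z)\to b\in[0,1)$ as $z\to\infty$, and one of the following holds:

- (P) $zH'(z)\to\alpha\in(4,\infty)$;
- (L) $zH'(z)\log z/H(z)\to\kappa\in(1,\infty]$.

Pareto tails satisfy (P). Lognormal tails satisfy (L) with $\kappa=2$. Weibull tails $\exp(-z^b)$ satisfy (L) with $\kappa=\infty$.

**Assumption 6.** For $t=0,1$, $m_{0,t}(x)=x'\bar\beta_t+a(x)$, and $\mathrm{Var}(Y\mid D=0,T,X)$ is bounded.

The first part of Assumption 6 says exactly that the trend model is correct. The function $a$ is the part of the levels that differencing should remove.

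Let $\omega^V=(1-D)e^{V'\nu^\circ}$ be the population weights that balance $V$ alone, so that $\mathbb E[\omega^VV]=\mathbb E[DV]$. The remaining imbalance in $Z$ is
$$\delta=\mathbb E[(D-\omega^V)Z].$$

**Proposition 2.** *Under Assumptions 1 and 3–5, the design is regular if and only if $\delta\le0$.*

If $V$ is just the constant, then $\delta>0$ means that the treated have the larger mean of $Z$.

### 3.1 Bounded departures from linear levels

Let $\xi^\circ=\mathbb E[\omega^VXX']^{-1}\mathbb E[\omega^VXa(X)]$, and let $\xi_Z^\circ$ be its coefficient on $Z$. Define
$$\Xi=\frac{\delta\,\xi^\circ_Z}{\mathbb E[D]},\qquad \zeta=\begin{cases}\left(\dfrac{\alpha-1}{\alpha-2}\right)^{\alpha}&\text{under (P)},\\[2mm] e^{\kappa}&\text{under (L)}.\end{cases}$$

**Theorem 1.** *Let Assumptions 1–6 hold, with $\delta>0$ and $a$ bounded.*

*(a) For $j=1,2$, $\hat\tau_j-\tau\to_d\Xi R$, where $R\in\{-1,0,1\}$ and*
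$$\mathbb P(R=1)=\frac{\lambda_1}{\lambda_1+\zeta\lambda_0},\qquad \mathbb P(R=-1)=\frac{\lambda_0}{\lambda_0+\zeta\lambda_1}.$$
*In particular, the estimators are consistent if and only if $\xi_Z^\circ=0$ or $\zeta=\infty$.*

*(b) $\widehat{se}\to_p0$.*

The mechanism is as follows. No positive exponential tilt of $Z$ is integrable. In the sample, (2.1) is therefore met by placing the entire imbalance $\delta$ on the few comparison units with the largest $Z$. These units have a vanishing share of the weight, but they can have enough leverage to set the slope on $Z$.

The period that contains the largest one estimates the slope of $a$ at infinity, which is zero. The other period does the same if its own maximum is close enough, and otherwise estimates $\xi^\circ_Z$. The constant $\zeta$ determines how close is enough. When the two slopes differ, the estimators mistake the difference for a trend.

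**Corollary 1.** *Under the conditions of Theorem 1, suppose that $\xi_Z^\circ\neq0$ and $\zeta<\infty$. Then $\mathbb P(R\ne0)\ge2/(1+\zeta)$, with equality only at $\lambda_1=1/2$, and $\mathbb P(R\neq0)\to1$ as $\lambda_1$ tends to $0$ or $1$. For any fixed critical value, the Wald interval based on $(\hat\tau_2,\widehat{se})$ has limiting coverage at most $(\zeta-1)/(\zeta+1)$.*

For lognormal tails, $\zeta=e^2$, and the coverage bound is about $0.76$. The corollary also gives a new reason for the equal sample sizes that SZ suggest on efficiency grounds.

**Remark 1.** With panel data and a linear trend, the improved estimator has error $-\mathbb E_n[\omega\epsilon]/\mathbb E_n[D]+O_p(n^{-1/2})$, where $\epsilon$ is the residual of the outcome change. If $\epsilon$ has bounded conditional variance, the first term has conditional variance $O_p(\max_i\omega_i/n)$. This tends to zero by Lemma B.1. Hence, the panel estimator is consistent for any levels, in line with Zhao and Percival (2017).

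**Remark 2.** Theorem 1 does not contradict SZ's Theorem 3, because their Assumption A.1 fails. The failure is easy to miss. The true odds are bounded, $\hat\gamma$ converges, and the limiting working odds $e^{V'\nu^\circ}$ are bounded too.

### 3.2 Unbounded departures from linear levels

For Weibull tails, $\zeta=\infty$, and both periods estimate the slope at their own extremes. If $a$ grows faster than linearly, these two slopes can still differ by a large amount.

Suppose that the law of $V$ given $(Z=z,D=0)$ converges weakly, as $z\to\infty$, to the law of some $V_\infty$. For $t=0,1$, let $\{\Gamma_{t,i}\}_{i\ge1}$ be independent Poisson processes on $(0,\infty)$ with rates $\lambda_t$. Attach independent marks $A_{t,i}$ distributed as $\exp(V_\infty'\nu^\circ)$, and define
$$\Lambda_t=\frac{\sum_iA_{t,i}\Gamma_{t,i}^{-1/b}\log\Gamma_{t,i}}{\sum_iA_{t,i}\Gamma_{t,i}^{-1/b}}.$$
Let $M$ be the largest $Z$ among comparison units.

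**Theorem 2.** *Let Assumptions 1–6 and the preceding convergence condition hold, with $\delta>0$ and $b\in(0,1)$. Suppose that $a(x)=a_0(x)+cz^q$, where $a_0$ is bounded, $c\neq0$ and $q>1$. Then, for $j=1,2$,*
$$\frac{\log n}{M^{q-1}}\,(\hat\tau_j-\tau)\ \to_d\ \frac{c\,\delta\,(q-1)}{b\,\mathbb E[D]}\,(\Lambda_1-\Lambda_0),$$
*and the limit has no atoms. Consequently, $\hat\tau_j\to_p\tau$ if $q<1+b$, and $|\hat\tau_j|\to_p\infty$ if $q>1+b$.*

Since $b<1$, an omitted square always leads to divergence, even though $Z$ has moments of all orders.

## 4 A guarded estimator

Let $\tilde\beta_{0,t}$ be the unweighted least squares coefficient among comparison units in period $t$. Let $\hat\tau_{ols}$ be $\hat\tau_2$ with $\tilde\beta_{0,t}$ in place of $\hat\beta_{0,t}$. Let $\hat\eta_{ols}$ be (2.2) with the same replacement, and with $\omega$ replaced by
$$\hat v=(1-D)X'\,\mathbb E_n[(1-D)XX']^{-1}\mathbb E_n[DX].$$
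This estimator is valid under a correct trend model, but has no protection from the logit model. We therefore use it only when the tilting weights fail a check.

The true odds satisfy $\mathbb E[Do^3]=\mathbb E[(1-D)o^4]$. With $\bar\omega=\max_i\omega_i$, define
$$\hat Q=\frac{\mathbb E_n[D\min(e^{X'\hat\gamma},\bar\omega)^3]}{\mathbb E_n[\omega^4]},\qquad\hat\phi=\min\{1,\max\{0,4\hat Q-1\}\}.$$
The guarded estimator and its estimated influence function are
$$\hat\tau_g=\hat\phi\,\hat\tau_2+(1-\hat\phi)\hat\tau_{ols},\qquad\hat\eta_g=\hat\phi\,\hat\eta+(1-\hat\phi)\hat\eta_{ols}.$$
If $\hat\gamma$ does not exist, set $\hat\phi=0$. The check does not use outcomes.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) If either the logit model or the trend model is correct, then $\sqrt n(\hat\tau_g-\tau)\to_dN(0,\sigma_g^2)$ for some finite $\sigma_g^2$, and $\mathbb E_n[\hat\eta_g^2]\to_p\sigma_g^2$.*

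*(b) If the logit model is correct, then $\hat\tau_g=\hat\tau_2$ and $\hat\eta_g=\hat\eta$ w.p.a.1. If all four $m_{d,t}$ are also linear, $\sigma_g^2$ equals the efficiency bound in SZ's Proposition 1(b).*

Part (a) gives asymptotically valid Wald intervals whenever $\sigma_g^2>0$, and it does not use Assumption 5. Part (b) says that the protection costs nothing asymptotically when the logit model is correct. These are pointwise statements.

## 5 Illustration: a binary outcome with no trend and no effect

Let $X=(1,Z)'$, with $\log Z\sim N(0,1)$ among comparison units. Let the true odds be $o=\Phi(\log Z)$, so that the propensity score never exceeds $1/2$ and $\mathbb E[D]=1/3$. In both groups and periods, let $Y$ be Bernoulli with mean $\Phi(\log Z)$. Take $\lambda_1=1/2$. There is no trend, $\tau=0$, and even the unadjusted DID estimator is consistent.

Among comparison units, $\mathrm{Var}(Z)=e(e-1)$ and $\mathrm{Cov}(Z,\Phi(\log Z))=e^{1/2}\{\Phi(2^{-1/2})-1/2\}$. The ratio $\delta/\mathbb E[D]$ is twice this covariance, so
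$$\Xi=\frac{2\{\Phi(2^{-1/2})-1/2\}^2}{e-1}\approx0.079.$$
By Theorem 1, $\hat\tau_2$ reports an effect of about $\pm7.9$ percentage points, with a vanishing standard error, with limiting probability $0.238$. By Theorem 3, $\hat\tau_g$ is root-$n$ consistent.

Now truncate $Z$ at $\bar z_n$, where $n\mathbb P(Z>\bar z_n)\to0$. The law of the sample changes by $o(1)$ in total variation, so the same limit holds along a sequence of designs with bounded covariates. Bounded support therefore does not restore a uniform guarantee.

## 6 Concluding remarks

In repeated cross-sections, outcome levels cancel from the DR estimand, but they need not cancel from estimators that pool the periods to tilt and then separate them to regress. We derived the resulting limit laws for one heavy-tailed covariate, and gave a modification that restores double robustness for general covariates with four moments.

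Our limit laws concern the estimators as SZ define them, without trimming. We have not derived them for several heavy-tailed covariates. They are also asymptotic: the proofs rely on $M$ being large, and $M$ grows slowly. We have not assessed their finite-sample accuracy.

## Appendix A: Regular designs and the guarded estimator

Throughout, $C$ denotes a generic constant, $\mu=\mathbb E[X\mid D=1]$, and $S_t[f]=\mathbb E_n[I_t\omega f]/\lambda_t$. For $f\ge0$, overlap gives
$$\mathbb E[Df(X)]=\mathbb E[(1-D)o(X)f(X)]\le B\,\mathbb E[(1-D)f(X)].\tag{A.1}$$
In particular, $\mathbb E[(1-D)XX']$ is nonsingular.

**Lemma A.1.** *Under Assumptions 1, 3 and 4, $L$ has a unique minimizer $\gamma^\circ$, and any solution of $\mathbb E[(1-D)e^{X'\gamma}X]=\mathbb E[DX]$ equals $\gamma^\circ$. Almost surely, $\hat\gamma$ exists for large $n$, converges to $\gamma^\circ$, and eventually satisfies $|\hat\gamma-\gamma^\circ|\le C|\mathbb E_n[(\omega^\circ-D)X]|$.*

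*Proof.* Since $e^u\ge2Bu_+-C$, we have $L\ge F-C$, where
$$F(\gamma)=\mathbb E[2B(1-D)(X'\gamma)_+-DX'\gamma]\ge\mathbb E[D|X'\gamma|]\ge c_0|\gamma|$$
for some $c_0>0$, by (A.1) and Assumption 4. The sample analogue of $F$ is positively homogeneous and converges uniformly on the unit sphere. Hence, eventually $L_n(\gamma)\ge c_0|\gamma|/2-C$. As $L_n(0)\le1$, the minimizer $\hat\gamma$ exists and lies in a fixed ball.

The function $L$ is coercive, lower semicontinuous, and strictly convex where finite, so $\gamma^\circ$ is unique. A solution of the population equation minimizes $L$, by the tangent inequality for the exponential.

Let $L^K$ and $L_n^K$ have the exponential term multiplied by $1\{|X|\le K\}$. Then $L_n^K\to L^K$ uniformly on balls. Any limit point $\bar\gamma$ of $\hat\gamma$ satisfies $L^K(\bar\gamma)\le\lim L_n(\gamma^\circ)=L(\gamma^\circ)$. Letting $K\to\infty$ gives $\bar\gamma=\gamma^\circ$.

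Finally, choose $K$ so that $\mathbb E[(1-D)XX'1\{|X|\le K\}]$ is nonsingular. The Hessian of $L_n$ is then eventually bounded below on the fixed ball, which gives the last inequality. ∎

We also use standard least squares expansions, which hold under Assumptions 1, 3 and 4. With $\beta_{1,t}$ and $\tilde\beta^\circ_{0,t}$ the population coefficients, and $v$ the population analogue of $\hat v$,
$$\bar X'(\hat\beta_{1,t}-\beta_{1,t})=\frac{\mathbb E_n[DI_t(Y-X'\beta_{1,t})]}{\lambda_t\mathbb E[D]}+o_p(n^{-1/2}),\tag{A.2}$$
$$\bar X'(\tilde\beta_{0,t}-\tilde\beta^\circ_{0,t})=\frac{\mathbb E_n[vI_t(Y-X'\tilde\beta^\circ_{0,t})]}{\lambda_t\mathbb E[D]}+o_p(n^{-1/2}).\tag{A.3}$$
Moreover, $\mu'\beta_{1,t}=\mathbb E[m_{1,t}(X)\mid D=1]$.

**Proof of Proposition 1.** If the logit model is correct, its true coefficient solves the population equation by (A.1). Then $\omega^\circ=(1-D)o(X)\le B$, which proves (a).

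For (b), $\omega^\circ X$ is square integrable, so Lemma A.1 gives $\hat\gamma-\gamma^\circ=O_p(n^{-1/2})$. Since $\max_i|X_i|=o_p(n^{1/4})$,
$$\max_i|e^{X_i'(\hat\gamma-\gamma^\circ)}-1|\to_p0.\tag{A.4}$$
Thus, $\hat\beta_{0,t}\to_p\beta^\circ_{0,t}=\mathbb E[\omega^\circ XX']^{-1}\mathbb E[\omega^\circ Xm_{0,t}(X)]$. Put $e_t=Y-X'\beta^\circ_{0,t}$. By (2.1) and the normal equation for the intercept,
$$\mathbb E_n[DX]'(\hat\beta_{0,t}-\beta^\circ_{0,t})=S_t[e_t]+(\mathbb E_n[\omega X]-S_t[X])'(\hat\beta_{0,t}-\beta_{0,t}^\circ).$$
Given all the $(D_i,X_i)$, the vector $\mathbb E_n[\omega X]-S_t[X]$ has mean zero and variance $O_p(1/n)$. So the last term is $o_p(n^{-1/2})$. Next,
$$\lambda_tS_t[e_t]=\mathbb E_n[I_t\omega^\circ e_t]+(\hat\gamma-\gamma^\circ)'\mathbb E_n[I_t\omega^\circ Xe_t]+O_p(n^{-1})\,\mathbb E_n[\omega^\circ|X|^2|e_t|].$$
The second term is $o_p(n^{-1/2})$ because $\mathbb E[I_t\omega^\circ Xe_t]=0$. The third is $O_p(n^{-1})$ by Hölder's inequality.

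Combining this with (A.2) and the expansion of $\bar X$ shows that $\hat\tau_2$ has influence function $\eta$. It is centered at
$$\mathbb E[m_{1,\Delta}(X)\mid D=1]-\mathbb E[\omega^\circ m_{0,\Delta}(X)]/\mathbb E[D],$$
which equals $\tau$ under either model. Mean square convergence of $\hat\eta$ follows from (A.4), consistency of the coefficients, and $\mathbb E[(\omega^\circ)^2(Y^2+|X|^2)]<\infty$. ∎

**Proof of Theorem 3.** If the trend model is correct, stationarity gives $\mu'(\tilde\beta^\circ_{0,1}-\tilde\beta_{0,0}^\circ)=\mathbb E[m_{0,\Delta}(X)\mid D=1]$. By (A.2) and (A.3), $\hat\tau_{ols}-\tau=\mathbb E_n[\eta_{ols}]+o_p(n^{-1/2})$, where $\eta_{ols}$ is the population analogue of $\hat\eta_{ols}$. Fourth moments give $\mathbb E_n[(\hat\eta_{ols}-\eta_{ols})^2]\to_p0$.

*Regular designs.* The maximum of the $\omega_i^\circ$ increases to their essential supremum. By (A.1), this supremum bounds $e^{X'\gamma^\circ}$ a.s. among the treated, and $\mathbb E[De^{3X'\gamma^\circ}]<\infty$. Hence, (A.4), the law of large numbers and monotone convergence give
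$$\hat Q\to_pQ=\mathbb E[De^{3X'\gamma^\circ}]/\mathbb E[(\omega^\circ)^4].$$
If the logit model is correct, $Q=1$, so $\hat\phi=1$ w.p.a.1 and Proposition 1 applies. If the four regressions are also linear, $\eta$ is SZ's efficient influence function. This proves (b).

If the trend model is correct, $\hat\phi$ converges to a constant $\phi$, and both component estimators are centered at $\tau$. So (a) holds with $\sigma_g^2=\mathbb E[\{\phi\eta+(1-\phi)\eta_{ols}\}^2]$.

*Irregular designs.* We first show that $N_n=\mathbb E_n[\omega^4]\to\infty$ a.s. Suppose that $N_n\le C$ along a subsequence. Restricting to $|X|\le K$ and using $\hat\gamma\to\gamma^\circ$ gives $\mathbb E[(\omega^\circ)^4]\le C$. Also,
$$\mathbb E_n[\omega|X|1\{|X|>K\}]\le C^{1/4}\,\mathbb E_n[|X|^21\{|X|>K\}]^{1/2}.$$
We can therefore pass to the limit in (2.1), and the design is regular. This is a contradiction.

We now use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They imply that, w.p.a.1, all sets in a class of finite VC dimension satisfy both $\mathbb P_n\le2\mathbb P+C\log n/n$ and $\mathbb P\le2\mathbb P_n+C\log n/n$. Together with (A.1), this gives
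$$\mathbb E_n[D1\{e^{X'\hat\gamma}>u\}]\le4B\,\mathbb E_n[1\{\omega>u\}]+C\log n/n\quad\text{for all }u>0,$$
because the sets involved are half-spaces in $X$. Integrate against $3u^2du$ on $(0,\bar\omega)$, and use $\mathbb E_n[\omega^3]\le N_n^{3/4}$ and $\bar\omega^4\le nN_n$. Then
$$\hat Q\le(4B+Cn^{-1/4}\log n)N_n^{-1/4}\to_p0.$$
So $\hat\tau_g=\hat\tau_{ols}$ and $\hat\eta_g=\hat\eta_{ols}$ w.p.a.1. By Proposition 1(a), the logit model is wrong. The trend model is therefore the correct one, and (a) follows. ∎

## Appendix B: Proofs of the limit laws

Write $\gamma=(\nu',\theta)'$, where $\theta$ is the coefficient on $Z$. The vector $\nu^\circ$ exists by Lemma A.1 applied to the bounded vector $V$.

**Proof of Proposition 2.** The function $H$ is regularly varying with index $b<1$, so $H(z)=o(z)$. Hence, $L(\nu,\theta)=\infty$ for $\theta>0$. For $\theta\le0$, the tangent inequality gives $L(\nu,\theta)\ge L(\nu^\circ,0)-\theta\delta$.

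If $\delta\ge0$, it follows that $\gamma^\circ=(\nu^{\circ\prime},0)'$ and $\omega^\circ=\omega^V$. The design is then regular exactly when $\delta=0$.

If $\delta<0$, the left derivative of $L(\nu^\circ,\cdot)$ at zero is $-\delta>0$. Since $\nu^\circ$ minimizes $L(\cdot,0)$, we must have $\theta^\circ<0$. Then $\omega^\circ$ is bounded, $L$ is smooth near $\gamma^\circ$, and the first-order condition gives regularity. ∎

From now on, $\delta>0$. Order the comparison units so that $M=Z_{(1)}\ge Z_{(2)}\ge\cdots$, and put $\Gamma_j=ne^{-H(Z_{(j)})}$. In the upper tail, the $\Gamma_j/n$ are the smallest order statistics of $n$ uniform variables. We use two classical facts:

- Any fixed number of the $\Gamma_j$ converge jointly to the arrival times of a unit Poisson process.
- For $x\in(0,1)$, with probability at least $1-x$, $\Gamma_j\ge xj$ for all such $j$ (Daniels, 1945).

In particular, $H(M)=\log n+O_p(1)$. Assumption 4 gives $M=o_p(n^{1/4})$.

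Set $\rho=1/4$ if $b=0$. If $b>0$, fix $\rho<1$ with $\rho^{1-b}>b$. Let $U=(1-D)1\{Z>\rho M\}$, and call the units with $U=1$ *top units*.

**Lemma B.1.** *Let Assumptions 1 and 3–5 hold, with $\delta>0$. Let $k=2$ if $b=0$, and let $k\ge2$ be arbitrary if $b>0$.*

*(a) $\mathbb E_n[|\omega(1-U)-\omega^V|(1+Z^k)]\to_p0$, and $\max_i\omega_i(1-U_i)=O_p(n^\rho)$.*

*(b) $\mathbb E_n[\omega UZ]\to_p\delta$, and $\mathbb E_n[\omega U]=O_p(1/M)$.*

*(c) For some $r>1$, w.p.a.1, $\omega_{(j)}\le C\omega_{(i)}(\Gamma_i/\Gamma_j)^r$ for all top units $i\le j$.*

*(d) $\hat\theta M=\log(n/M)+O_p(1)$.*

*Proof.* Lemma A.1 and the previous proof give $\hat\nu\to\nu^\circ$ and $\hat\theta\to0$. If $\hat\theta\le0$, then $\mathbb E_n[DZ]\le\mathbb E_n[(1-D)e^{V'\hat\nu}Z]$, and the right side converges to $\mathbb E[DZ]-\delta$. So $\hat\theta>0$ w.p.a.1. By (2.1), $\omega_{(1)}M\le n\mathbb E_n[DZ]$. Hence,
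$$\hat\theta M\le\log(n/M)+O_p(1),\tag{B.1}$$
and $\hat\theta M\le\min\{H(M),\log n\}$ w.p.a.1.

*(a)* Choose $b'\in(b,1)$, with $b'=1/4$ if $b=0$. The ratio $H(z)/z^{b'}$ decreases beyond some $z_0$. For $z_0\le z\le\rho M$,
$$\hat\theta z\le(z/M)H(M)\le(z/M)^{1-b'}H(z)\le\chi H(z),\qquad\chi=\rho^{1-b'}<1.$$
Thus, $\omega(1-U)\le C(1-D)e^{\chi H(Z)}$ w.p.a.1. The variable $(1-D)e^{H(Z)}$ has finite moments of all orders below one.

If $b=0$, then $\chi<1/2$ and $\mathbb E[Z^4]<\infty$. If $b>0$, then $Z$ has all moments. In both cases, $(1-D)e^{\chi H(Z)}(1+Z^k)$ is integrable by Hölder's inequality. Since $\omega(1-U)\to\omega^V$ uniformly on bounded sets of $Z$, the first claim follows by truncation. The second follows from $\hat\theta\rho M\le\rho\log n$.

*(b)* Subtract the limit of $\mathbb E_n[\omega(1-U)Z]$ from (2.1), and note that $Z>\rho M$ for top units.

*(c)* The number of top units is $O_p(ne^{-H(\rho M)})$, which is at most $n^{1-\rho^b+o_p(1)}$. Part (b) therefore requires
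$$\hat\theta M\ge(\rho^b-o_p(1))\log n-\log M.$$
If $b=0$, this gives $\hat\theta M\ge\frac12\log n$ w.p.a.1. If $b>0$, the argument applies to every $\rho<1$, and $\log M=o_p(\log n)$. With (B.1), this gives $\hat\theta M/\log n\to_p1$. Now write
$$\frac{\hat\theta}{H'(z)}=\frac{\hat\theta M}{H(M)}\cdot\frac zM\cdot\frac{H(M)}{H(z)}\cdot\frac{H(z)}{zH'(z)}.$$
Uniformly on $[\rho M,M]$, this diverges if $b=0$, and equals $b^{-1}(z/M)^{1-b}(1+o_p(1))$ if $b>0$. By the choice of $\rho$, there is $r>1$ with $\hat\theta\ge rH'$ on this interval w.p.a.1. Integrating gives $\hat\theta(Z_{(i)}-Z_{(j)})\ge r\log(\Gamma_j/\Gamma_i)$. Since $V$ is bounded, (c) follows.

*(d)* By (c) and Daniels' bound, the top weights sum to $O_p(\omega_{(1)})$. So (b) implies that $\omega_{(1)}M/n$ is bounded away from zero in probability. Combine this with (B.1). ∎

For comparison units, write $e=Y-X'\bar\beta_T=a(X)+\varepsilon$. Let $\hat\xi_t=\hat\beta_{0,t}-\bar\beta_t=S_t[XX']^{-1}S_t[Xe]$ and $\psi_t=\mathbb E_n[DX]'\hat\xi_t$. By (A.2), for $j=1,2$,
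$$\hat\tau_j-\tau=-\frac{\psi_1-\psi_0}{\mathbb E_n[D]}+O_p\big(n^{-1/2}(1+|\hat\xi_0|+|\hat\xi_1|)\big).\tag{B.2}$$
The weights and $U$ do not depend on the periods or the outcomes. Conditional variance bounds and Lemma B.1(a) therefore give, for any $f(X)$ with $f^2\le C(1+Z^k)$,
$$S_t[(1-U)f]-\mathbb E_n[\omega(1-U)f]=O_p(n^{(\rho-1)/2}),\qquad S_t[(1-U)f\varepsilon]=O_p(n^{(\rho-1)/2}).\tag{B.3}$$

**Proof of Theorem 1.** *Step 1: leverage in each period.* Let $M_t$ be the largest $Z$ among comparison units in period $t$, and let $G_t=ne^{-H(M_t)}$. By Poisson thinning, $(G_0,G_1)$ converges to independent exponential variables with rates $\lambda_0$ and $\lambda_1$. Also, $\Gamma_1=\min(G_0,G_1)$.

Put $K_t=S_t[UZ^2]$. If $M_t\le\rho M$, then $K_t=0$. Otherwise, Lemma B.1(c) shows that $K_t$ has the same order in probability as its leading term $n^{-1}e^{\hat\theta M_t}M_t^2$. By Lemma B.1(d),
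$$\log K_t=(1-J_t)\log M+O_p(1),\qquad J_t=\Big(1-\frac{M_t}{M}\Big)\frac{\log(n/M)}{\log M}.\tag{B.4}$$
We evaluate $J_t$ using $H(M)-H(M_t)=\log(G_t/\Gamma_1)$.

Under (P), $\log n/\log M\to_p\alpha$ and $M_t/M=(\Gamma_1/G_t)^{1/\alpha}+o_p(1)$. Hence,
$$J_t=(\alpha-1)\{1-(\Gamma_1/G_t)^{1/\alpha}\}+o_p(1).$$
In the case $M_t\le M/4$, we have $J_t>2$ w.p.a.1.

Under (L), let $h(u)=H(e^u)$, so that $uh'(u)/h(u)\to\kappa$. Since $\kappa>1$, $\log M=o_p(\log n)$. Put $u=\log M$ and $u_t=\log M_t$. Then
$$\log\{h(u)/h(u_t)\}=\{\log(G_t/\Gamma_1)+o_p(1)\}/\log n.$$
The mean value theorem for $\log h$ as a function of $\log u$ gives
$$u-u_t=\frac{u}{\log n}\{\kappa^{-1}\log(G_t/\Gamma_1)+o_p(1)\}=o_p(1).$$
Thus, $M_t/M\to_p1$ and $J_t=\kappa^{-1}\log(G_t/\Gamma_1)+o_p(1)$.

In both cases, the leading term of $J_t$ is below one exactly on the event $\mathcal E_t=\{G_t<\zeta G_{1-t}\}$, and its limit law has no atom at one. By (B.4), for every $x>0$,
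$$\mathbb P(\mathcal E_t,\,K_t<x)\to0,\qquad\mathbb P(\mathcal E_t^c,\,K_t>x)\to0.$$

*Step 2: the regressions.* By Lemma B.1(a) and (B.3),
$$S_t[(1-U)XX']\to_p\mathbb E[\omega^VXX'],\qquad S_t[(1-U)Xe]\to_p\mathbb E[\omega^VXa].$$
Since $a$ is bounded, Lemma B.1(b) and the conditional Markov inequality give $S_t[U(1+|e|)]\to_p0$ and $S_t[UZ(1+|e|)]=O_p(1)$. On $\mathcal E_t^c$, the latter also tends to zero, because $S_t[UZ]\le K_t/(\rho M)$.

On $\mathcal E_t^c$, the top units thus vanish from the normal equations, and $\hat\xi_t\to_p\xi^\circ$. Then
$$\psi_t\to_p\mathbb E[DX]'\xi^\circ=\mathbb E[\omega^VX]'\xi^\circ+\delta\xi_Z^\circ=\mathbb E[\omega^Va]+\delta\xi_Z^\circ.$$

On $\mathcal E_t$, $S_t[Z^2]$ diverges, all other entries of the normal equations are $O_p(1)$, and $S_t[VV']\to_p\Sigma=\mathbb E[\omega^VVV']$. By partitioned inversion, $\hat\xi_{t,Z}\to_p0$ and $\hat\xi_{t,V}\to_p\Sigma^{-1}\mathbb E[\omega^VVa]$. Since $\mathbb E[DV]$ is the first column of $\Sigma$, we get $\psi_t\to_p\mathbb E[\omega^Va]$.

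Therefore, (B.2) gives
$$\hat\tau_j-\tau=\Xi\,(1\{\mathcal E_0^c\}-1\{\mathcal E_1^c\})+o_p(1).$$
The events $\mathcal E_0^c$ and $\mathcal E_1^c$ are disjoint because $\zeta>1$. Finally, $\mathbb P(G_t\ge\zeta G_{1-t})\to\lambda_{1-t}/(\lambda_{1-t}+\zeta\lambda_t)$. This proves (a).

*Step 3: the standard error.* All coefficients are $O_p(1)$, so the treated units contribute $O_p(1/n)$ to $\widehat{se}^2$. Also, $\mathbb E_n[\omega I_t]\to_p\lambda_t\mathbb E[D]$. With $\hat e=e-X'\hat\xi_T$,
$$n^{-1}\mathbb E_n[\omega^2\hat e^2]\le O_p(n^{\rho-1})\,\mathbb E_n[\omega(1-U)\hat e^2]+(\mathbb E_n[\omega U|\hat e|])^2.$$
The first term is $O_p(n^{\rho-1})$. For the second,
$$\mathbb E_n[\omega U|\hat e|]\le o_p(1)+\sum_t|\hat\xi_{t,Z}|\,S_t[UZ].$$
In each summand, both factors are $O_p(1)$. The first vanishes on $\mathcal E_t$ and the second on $\mathcal E_t^c$. This proves (b). ∎

**Proof of Corollary 1.** With $x=\lambda_1/\lambda_0$, direct calculation gives
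$$\mathbb P(R=0)=\frac{\zeta^2-1}{1+\zeta^2+\zeta(x+1/x)}.$$
This is largest at $x=1$, where it equals $(\zeta-1)/(\zeta+1)$, and it vanishes as $x\to0$ or $\infty$. By Theorem 1(b), the interval shrinks to a point, so its limiting coverage is at most $\mathbb P(R=0)$. ∎

**Proof of Theorem 2.** Put $\ell=\log n$ and $s=cM^{q-1}$. Regular variation gives $M=\ell^{1/b+o_p(1)}$, so $\ell/M\to_p0$ and $|s|\to_p\infty$.

Replace $e$ by $e^*=e-sZ$. This shifts both slopes by $s$ and leaves $\psi_1-\psi_0$ unchanged. Denote the resulting coefficients by $\xi_t^*$ and the resulting $\psi_t$ by $\psi_t^*$. For top units,
$$e^*=a_0+\varepsilon+Zd,\qquad d=s\{(Z/M)^{q-1}-1\}.$$

*Step 1: the top units.* Uniformly on $[\rho M,M]$, $H'(z)=b(\ell/M)(z/M)^{b-1}(1+o_p(1))$. So, w.p.a.1, every top unit satisfies $1-Z_{(j)}/M\le C\log(\Gamma_j/\Gamma_1)/\ell$. For fixed $j$, with $A_j=\exp(V_{(j)}'\nu^\circ)$, Lemma B.1(d) gives
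$$1-\frac{Z_{(j)}}M=\frac{\log(\Gamma_j/\Gamma_1)+o_p(1)}{b\ell},\qquad\frac{\omega_{(j)}}{\omega_{(1)}}=\frac{A_j}{A_1}\Big(\frac{\Gamma_1}{\Gamma_j}\Big)^{1/b}+o_p(1).$$
Given the group indicators and the values of $Z$, the $V_{(j)}$ are independent, and their laws converge to that of $V_\infty$. The period labels are independent of all these variables.

By Lemma B.1(c) and Daniels' bound, the sum of $(\omega_{(j)}/\omega_{(1)})\{1+\log^2(\Gamma_j/\Gamma_1)\}$ over top units $j>J$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$. We may therefore pass to the limit term by term.

Define $\delta_t=S_t[UZ]$ and $\bar d_t=S_t[UZd]/\delta_t$. Then $\delta_t$ and $1/\delta_t$ are $O_p(1)$, $S_t[UZ|d|]=O_p(|s|/\ell)$, and
$$\frac\ell s(\bar d_1-\bar d_0)\to_d-\frac{q-1}{b}(\Lambda_1-\Lambda_0).\tag{B.5}$$
The same bounds give
$$S_t[UZ^2]=M\delta_t(1+o_p(1)),\qquad S_t[UZ^2d]=M\delta_t\{\bar d_t+o_p(|s|/\ell)\}.$$

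*Step 2: the regressions.* By Lemma B.1 and (B.3), $S_t[VV']\to_p\Sigma$, $S_t[VZ]=O_p(1)$, and $S_t[Ve^*]=O_p(|s|)$. In addition,
$$S_t[Z^2]=S_t[UZ^2]+O_p(1),\qquad S_t[Ze^*]=S_t[UZ^2d]+O_p(|s|).$$
Partitioned inversion and $\ell/M\to_p0$ yield
$$\xi^*_{t,Z}=\bar d_t+o_p(|s|/\ell),\qquad\xi^*_{t,V}=O_p(|s|).$$

By (2.1) and the normal equation for the intercept,
$$\psi_t^*=S_t[e^*]+(\mathbb E_n[\omega X]-S_t[X])'\xi_t^*.$$
Lemma B.1(b) and (B.3) give
$$\mathbb E_n[\omega V]-S_t[V]=O_p(1/M),\qquad\mathbb E_n[\omega Z]-S_t[Z]=\delta-\delta_t+o_p(1),$$
$$S_t[e^*]=C_n+\delta_t\bar d_t+o_p(|s|/\ell),$$
where $C_n=\mathbb E_n[\omega(1-U)(a-sZ)]$ does not depend on $t$. Hence, $\psi_t^*=C_n+\delta\bar d_t+o_p(|s|/\ell)$. The limit law now follows from (B.2) and (B.5).

*Step 3: absence of atoms.* Condition on all the marks and on every Poisson point except $\Gamma_{1,1}$. Then $\Gamma_{1,1}$ is uniform on $(0,\Gamma_{1,2})$. As a function of this point, $\Lambda_1$ is real analytic and tends to $-\infty$ at zero, so its level sets are null. Thus, $\Lambda_1-\Lambda_0$ has no atoms. The threshold follows from $M^{q-1}/\ell=\ell^{(q-1)/b-1+o_p(1)}$. ∎

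## References

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005), "Limit theorems for sums of random exponentials," *Probability Theory and Related Fields*, 132.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, 9.

Csiszár, I. (1984), "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability*, 12.

Daniels, H. E. (1945), "The statistical theory of the strength of bundles of threads. I," *Proceedings of the Royal Society A*, 183.

Ghosh, S., and Chaudhuri, S. (2019), "Maximum likelihood under constraints: degeneracies and random critical points," arXiv:1910.01396.

Graham, B. S., Pinto, C., and Egel, D. (2012), "Inverse probability tilting for moment condition models with missing data," *Review of Economic Studies*, 79.

Hainmueller, J. (2012), "Entropy balancing for causal effects," *Political Analysis*, 20.

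Kang, J. D. Y., and Schafer, J. L. (2007), "Demystifying double robustness," *Statistical Science*, 22.

Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007), "Comment: Performance of double-robust estimators when 'inverse probability' weights are highly variable," *Statistical Science*, 22.

Sant'Anna, P. H. C., and Xu, Q. (2023), "Difference-in-differences with compositional changes," arXiv:2304.13925.

Sant'Anna, P. H. C., and Zhao, J. (2020), "Doubly robust difference-in-differences estimators," *Journal of Econometrics*, 219.

Schennach, S. M. (2007), "Point estimation with exponentially tilted empirical likelihood," *Annals of Statistics*, 35.

Słoczyński, T., Uysal, S. D., and Wooldridge, J. M. (2023), "Covariate balancing and the equivalence of weighting and doubly robust estimators of average treatment effects," arXiv:2310.18563.

Vermeulen, K., and Vansteelandt, S. (2015), "Bias-reduced doubly robust estimation," *Journal of the American Statistical Association*, 110.

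Zhao, Q., and Percival, D. (2017), "Entropy balancing is doubly robust," *Journal of Causal Inference*, 5.
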